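\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Renormalized Wong--Zakai Convergence and Sharp Rates for Singular Stochastic Volterra Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves a Wong--Zakai theorem with the sharp strong rate for multidimensional stochastic Volterra equations whose kernels may be as singular as $t^{H-1/2}$, for any $H\in(0,1/2)$. Brownian motion is replaced by its piecewise linear interpolation with mesh $h$, and $\lceil 1/(4H)\rceil$ time-independent counterterms are subtracted. The resulting pathwise solutions converge to the It\^o solution, uniformly in time and in every $L^p$, at the rate $h^H\sqrt{\log(1/h)}$. For the fractional kernel we identify the leading constant of the error and show that no method based on the same Brownian values has a smaller one. The number of counterterms cannot be reduced in general. The argument also recovers the theorem of \citet{LJP}, which concerns Lipschitz kernels with a derivative of bounded variation, and extends it to all kernels of bounded variation.
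\end{abstract}

\section{Introduction}

Stochastic Volterra equations model random dynamics in which a kernel weights the contribution of the past. In applications such as rough volatility, the kernel behaves like $t^{H-1/2}$ near the origin, with a small index $H>0$. The solution is then not a semimartingale, and the usual It\^o--Stratonovich correction is infinite. It is therefore unclear which equations driven by smooth noise approximate it, and how accurately they can do so.

This paper builds on \citet{LJP}. For a Lipschitz diffusion kernel with a derivative of bounded variation, they proved that piecewise linear Wong--Zakai approximations converge uniformly, with root mean square error $O(\sqrt{h\log(1/h)})$. They named singular kernels as a direction for further research. We treat such kernels for every $H>0$.

Consider the It\^o equation
\begin{equation}\label{eq:ito}
Y_t=y_0+\int_0^t\phi_0(t-s)b(Y_s)\,ds+\int_0^t\phi(t-s)\sigma(Y_s)\,dB_s,\qquad 0\le t\le T,
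\end{equation}
and let $B^h$ be the piecewise linear interpolation of $B$ with mesh $h$. We approximate $Y$ by the solution of
\begin{equation}\label{eq:wz}
Y^h_t=y_0+\int_0^t\phi_0(t-s)b(Y^h_s)\,ds+\int_0^t\phi(t-s)\bigl[\sigma(Y^h_s)\dot B^h_s-\rho^h(Y^h_s)\bigr]\,ds .
\end{equation}
Here $\rho^h$ is a deterministic vector field. It depends neither on time nor on the past of the solution, so \eqref{eq:wz} is an ordinary Volterra equation with a modified drift. Our contributions are as follows.

First, for every $H\in(0,1/2)$ we construct $\rho^h$ as a sum of $\lceil1/(4H)\rceil$ counterterms and prove that the uniform error is $O(h^H\sqrt{\log(1/h)})$ in every $L^p$. The kernels may be matrix-valued, the drift is only Lipschitz, and no commutativity or ellipticity is required. For $H>1/4$ we also obtain convergence with $\sigma\in C_b^2$ and without differentiability of the kernel. The case $H=1/2$ of this last result contains the theorem of \citet{LJP}.

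Second, we show that the approximation is optimal, up to an additive $O(h^H)$, among all methods that use the same values of $B$. For $\phi(t)=t^{H-1/2}$ we determine the exact asymptotics of the error for every admissible $\sigma$.

Third, we determine how many counterterms are needed. With $J$ of them, convergence holds for all admissible coefficients exactly when $H>1/(4J+2)$, and the optimal rate holds exactly when $H\ge1/(4J)$. In particular, the explicit analogue of the It\^o--Stratonovich correction suffices for convergence precisely when $H>1/6$.

Two lines of earlier work are relevant: Wong--Zakai theory for equations with memory, and renormalization. Following \citet{WZ}, approximation results for Volterra equations were obtained by \citet{Tudor} and \citet{XZ}; see \citet{LJP} for a discussion. For singular kernels, the closest work is that of \citet{BFGMS}, which was inspired by the theorem of \citet{HP} for the stochastic heat equation. They solved rough Volterra equations using regularity structures. They also proved, for every $H>0$, convergence of renormalized approximations of $\int f(\widehat W)\,dW$, where $\widehat W$ is a Riemann--Liouville process. For piecewise linear noise their counterterm is periodic in time, and they replace it by its mean when $H>1/4$. \citet{BFG} explain how mollified, and hence stationary, noise brings Volterra equations within the scope of the general renormalization theorem of \citet{CH}. They state the resulting convergence in probability to the It\^o solution for $H>1/4$. We are not aware of an earlier sharp strong rate for \eqref{eq:wz} with a singular kernel. For ordinary stochastic differential equations, optimal uniform approximation was studied by \citet{MG}.

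On the renormalization side, the idea of fixing counterterms by a condition on expectations, and of controlling the remaining terms scale by scale, comes from the BPHZ and renormalization group methods \citep{CH,Kup,Duch}. Our version uses causality in place of diagrams or regularity structures. We restart the equation from its forward curve, the state variable used by \citet{VZ}, and measure that curve in total variation. Conditional means are summed by a dyadic martingale argument of the kind found in \citet{PUW} and \citet{Le}.

Section~\ref{sec:wz} states and proves the convergence theorems. Section~\ref{sec:number} shows that the counterterms are necessary, and Section~\ref{sec:con} concludes.

\section{Renormalized Wong--Zakai Approximation}\label{sec:wz}

\subsection{Stochastic Volterra Equations with Singular Kernels}

Let $B$ be an $m$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. Fix $T>0$, $y_0\in\R^d$ and $H\in(0,1/2]$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_\infty$ for the supremum norm of a function, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. For a process $X$, set $\|X\|_{p,\infty}:=\|\sup_{t\le T}|X_t|\|_p$. The total variation of a function $g$ on an interval $I$ is denoted by $V_I(g)$.

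Let $\mathscr K_\alpha$ be the class of right-continuous matrix-valued functions $g$ on $(0,\infty)$ such that, for some $C$,
\[
|g(t)|+V_{[t,\infty)}(g)\le Ct^\alpha\qquad\text{for all }t>0.
\]
The kernels $\phi_0$ and $\phi$ take values in $\R^{d\times d'}$ and $\R^{d\times d}$, respectively. We always assume that
\begin{equation}\label{eq:A1}
\phi_0,\phi\in\mathscr K_{H-1/2},\qquad b:\R^d\to\R^{d'}\text{ is globally Lipschitz},\qquad \sigma\in C_b^2(\R^d;\R^{d\times m}).
\end{equation}
For the main theorem we also assume that
\begin{equation}\label{eq:A2}
H<\tfrac12,\qquad \phi\in AC_{\rm loc}(0,\infty),\qquad \phi'\in\mathscr K_{H-3/2},\qquad \sigma\in C_b^{2\lceil1/H\rceil}.
\end{equation}
The kernels $t^{H-1/2}e^{-at}$, $a\ge0$, are admissible. Kernels that satisfy these bounds only on $(0,T]$ can be extended to admissible kernels. For $H=1/2$, the class $\mathscr K_0$ consists of all right-continuous functions of bounded variation.

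For an integer $\nu\ge2$, let $h=T/\nu$ and $t_k=kh$. The path $B^h$ interpolates $B$ linearly between the points $t_k$, and $\G$ is the $\sigma$-field generated by $B_{t_1},\dots,B_{t_\nu}$. The counterterms have the form
\begin{equation}\label{eq:rho}
\rho^h_J(y):=\sum_{i=1}^Jh^{(2i-1)H-1/2}c_{2i}(y),\qquad 0\le J\le J_*:=\Bigl\lceil\frac1{4H}\Bigr\rceil .
\end{equation}
The vector fields $c_j$ are defined by the recursion \eqref{eq:cj} below. They depend only on $\phi$, $\sigma$, $H$ and $h$, and they are bounded in $C_b^1$ uniformly in $h$. If $\sigma_a$ denotes the $a$th column of $\sigma$, the first counterterm is
\begin{equation}\label{eq:rho1}
\rho_1^h(y)=\sum_{a=1}^mD\sigma_a(y)\,\kappa_h\,\sigma_a(y),\qquad \kappa_h:=\int_0^1(1-t)\phi(ht)\,dt .
\end{equation}

To describe the exact error, let $\tau$ be uniform on $(0,1)$ and set
\[
q_i(\vartheta):=\Var\bigl((i+\vartheta-\tau)_+^{H-1/2}\bigr),\qquad
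\gamma_H^2:=\max_{0\le\vartheta\le1}\sum_{i=0}^\infty q_i(\vartheta),
\]
where $x_+^{H-1/2}=0$ for $x\le0$. Each $q_i$ is continuous, and $q_i\le Ci^{2H-3}$ for $i\ge2$. Thus the maximum is attained and $0<\gamma_H<\infty$.

\begin{theorem}[Renormalized Wong--Zakai convergence]\label{thm:main}
Assume \eqref{eq:A1} and \eqref{eq:A2}. Let $\rho^h=\rho^h_J$, where $J\le J_*$ and $(2J+1)H>1/2$, and let $1\le p<\infty$. There is a constant $C$ such that the following statements hold for all sufficiently large $\nu$.
\begin{enumerate}
\item Equation \eqref{eq:ito} has a unique continuous adapted solution whose supremum has finite moments, and \eqref{eq:wz} has a unique continuous pathwise solution.
\item We have
\begin{equation}\label{eq:rate}
\|Y^h-Y\|_{p,\infty}\le C\bigl(h^H\sqrt{\log\nu}+h^{(2J+1)H-1/2}\bigr).
\end{equation}
If $J=J_*$, then
\[
\|Y^h-Y\|_{p,\infty}\le Ch^H\sqrt{\log\nu},\qquad \sup_{t\le T}\|Y^h_t-Y_t\|_p\le Ch^H .
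\]
\item If $J=J_*$, then every $\G$-measurable continuous process $\widehat Y$ satisfies
\[
\|Y^h-Y\|_{p,\infty}\le\|\widehat Y-Y\|_{p,\infty}+Ch^H .
\]
\item If $J=J_*$ and $\phi(t)=t^{H-1/2}\mathrm{Id}$, then the $c_j$ do not depend on $h$, and as $\nu\to\infty$,
\[
\frac{\sup_{t\le T}|Y^h_t-Y_t|}{h^H\sqrt{2\log\nu}}\longrightarrow\gamma_H\sup_{t\le T}\|\sigma(Y_t)\|_{\rm op}\qquad\text{in }L^p(\Omega),
\]
where $\|\cdot\|_{\rm op}$ is the operator norm.
\end{enumerate}
\end{theorem}

For $H>1/4$, assumption \eqref{eq:A2} is not needed for convergence.

\begin{theorem}[Convergence under low regularity]\label{thm:low}
Assume \eqref{eq:A1} with $1/4<H\le1/2$, and let $1\le p<\infty$. Statement 1 of Theorem~\ref{thm:main} remains true, and the following statements hold for all sufficiently large $\nu$.
\begin{enumerate}
\item If $\rho^h=\rho_1^h$, then $\|Y^h-Y\|_{p,\infty}\le C(h^H\sqrt{\log\nu}+h^{2H-1/2})$.
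\item Let $H=1/2$ and $\rho^h=0$. Let $Y^\circ$ solve \eqref{eq:ito} with the additional term $\int_0^t\phi(t-s)\rho(Y^\circ_s)\,ds$, where $\rho=\frac12\sum_aD\sigma_a\,\phi(0+)\sigma_a$. Then
\[
\|Y^h-Y^\circ\|_{p,\infty}\le C\bigl(\sqrt{h\log\nu}+V_{(0,h]}(\phi)\bigr),
\]
and the right-hand side tends to zero.
\end{enumerate}
\end{theorem}

Under the assumptions of \citet{LJP}, we have $V_{(0,h]}(\phi)\le Ch$, and $Y^\circ$ is their Stratonovich solution by their Proposition~2.4. Their estimate is therefore the case $p=2$, $\nu=2^n$ of statement~2.

Throughout the proofs, $h\le1$. Constants $C$ may depend on $p$, $H$, $T$, $y_0$, the dimensions, $\sigma$, the constants in the kernel bounds, $|b(0)|$ and the Lipschitz constant of $b$. They do not otherwise depend on $b$, and they do not depend on $h$. It suffices to prove upper bounds on moments for $p>1/H$, and we assume this whenever convenient.

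\subsection{Convolution Estimates and Well-Posedness}

Write $\phi(t)=\mu((t,\infty])$, where $\mu=-d\phi+\phi(\infty)\delta_\infty$. Since $|\mu|((t,\infty])\le Ct^{H-1/2}$, Fubini's theorem gives
\begin{equation}\label{eq:mu}
\int(x\wedge t)^\alpha\,|\mu|(dx)\le Ct^{\alpha+H-1/2},\qquad t>0,\quad\alpha\in\{\tfrac12,1\}.
\end{equation}
Let $z$ be the sum of a process with Lipschitz paths and an It\^o integral with bounded integrand, with $z_t=0$ for $t\le0$. The ordinary and stochastic Fubini theorems apply by \eqref{eq:mu} and give
\begin{equation}\label{eq:K}
(\K z)_t:=\int_0^t\phi(t-s)\,dz_s=\int\mu(dx)\,(z_t-z_{t-x}).
\end{equation}
Define $\K_0$ in the same way from $\phi_0$, and set
\[
[z]_p:=\sup_{0\le s<t\le T}(t-s)^{-1/2}\|z_t-z_s\|_p .
\]

\begin{lemma}\label{lem:conv}
For $p>1/H$,
\[
\|(\K z)_t-(\K z)_s\|_p\le C[z]_p|t-s|^H,\qquad \|\K z\|_{p,\infty}\le C[z]_p .
\]
The same bounds hold for $\K_0$.
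\end{lemma}

\begin{proof}
The $L^p$ norm of $z_t-z_{t-x}-z_s+z_{s-x}$ is at most $2[z]_p(x\wedge|t-s|)^{1/2}$. The first bound follows from \eqref{eq:mu} and \eqref{eq:K}. Kolmogorov's criterion gives a continuous version and the second bound.
\end{proof}

The Burkholder and Cauchy--Schwarz inequalities give, for $G$ predictable and $G^0$ measurable,
\begin{equation}\label{eq:bdg}
\Bigl\|\int_0^t\phi_0(t-s)G^0_s\,ds+\int_0^t\phi(t-s)G_s\,dB_s\Bigr\|_p^2
\le C\int_0^t(t-s)^{2H-1}\bigl(\|G^0_s\|_p^2+\|G_s\|_p^2\bigr)ds .
\end{equation}
Hence the right-hand side of \eqref{eq:ito} is a contraction for the norm $\sup_te^{-at}\|Y_t\|_p$ when $a$ is large. By Lemma~\ref{lem:conv}, its fixed point is continuous and $\|Y\|_{p,\infty}\le C$. Similarly, if $\rho^h\in C_b^1$, then \eqref{eq:wz} is solved pathwise by contraction in an exponentially weighted supremum norm, because the kernels are locally integrable. This proves the well-posedness statements.

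Define
\[
Z_t:=\int_0^t\bigl[\sigma(Y^h_s)\dot B^h_s-\rho^h(Y^h_s)\bigr]\,ds .
\]
The same weighted norm gives $\|Y^h\|_\infty\le C(1+\|\K Z\|_\infty)$ with a deterministic $C$. Applying Lemma~\ref{lem:conv} to $Z$ and then to $\int_0^\cdot b(Y^h_s)\,ds$, we obtain
\begin{equation}\label{eq:apriori}
\|Y^h\|_{p,\infty}+\sup_{s<t}(t-s)^{-H}\|Y^h_t-Y^h_s\|_p\le C(1+[Z]_p).
\end{equation}

\begin{lemma}\label{lem:stab}
Let $\widetilde Y$ be continuous with $\|\widetilde Y\|_{p,\infty}<\infty$, and let $\overline Y$ be predictable. Suppose that
\[
\widetilde Y_t=y_0+\int_0^t\phi_0(t-s)b(\widetilde Y_s)\,ds+\int_0^t\phi(t-s)\sigma(\overline Y_s)\,dB_s+\mathcal E_t,
\]
where $\|\mathcal E_t\|_p+\|\overline Y_t-\widetilde Y_t\|_p\le\delta$ for all $t$. Then $\|\widetilde Y-Y-\mathcal E\|_{p,\infty}\le C\delta$.
\end{lemma}

\begin{proof}
By \eqref{eq:bdg}, the function $e(t)=\|\widetilde Y_t-Y_t\|_p^2$ satisfies $e(t)\le C\delta^2+C\int_0^t(t-s)^{2H-1}e(s)\,ds$. Thus $e\le C\delta^2$. It follows that
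\[
z^0=\int_0^\cdot\bigl(b(\widetilde Y_s)-b(Y_s)\bigr)ds,\qquad z=\int_0^\cdot\bigl(\sigma(\overline Y_s)-\sigma(Y_s)\bigr)dB_s
\]
satisfy $[z^0]_p+[z]_p\le C\delta$. Since $\widetilde Y-Y-\mathcal E=\K_0z^0+\K z$, Lemma~\ref{lem:conv} applies.
\end{proof}

We now rescale time so that the mesh equals one. Set
\[
\lambda:=h^H,\qquad K(t):=h^{1/2-H}\phi(ht),\qquad K_0(t):=h^{1/2-H}\phi_0(ht),
\]
\[
\xi_k:=h^{-1/2}(B_{(k+1)h}-B_{kh}),\qquad \xi(s):=\xi_{\lfloor s\rfloor}.
\]
The rescaled kernels satisfy our assumptions, and hence \eqref{eq:mu}, with unchanged constants. Let $\E_k$ be conditional expectation given the $\sigma$-field $\G_k$ generated by $\xi_0,\dots,\xi_{k-1}$. We write $K*f(t)=\int_0^tK(t-s)f(s)\,ds$ and $\theta_ug=g(u+\cdot)$. The letters $k,n,u,v$ denote nonnegative integers, and $\ell$ \emph{always ranges over} $1,2,4,8,\dots$

The next lemma shows that the memory of a noisy past has small variation in the future.

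\begin{lemma}\label{lem:memory}
Assume \eqref{eq:A2}, and let $n\ge1$. Let $f$ be a process with bounded paths on $[0,u]$ such that $\|\int_s^tf\|_p\le A(t-s)^{1/2}$ whenever $0\le t-s\le n$. Then $w(x):=\int_0^uK(u+x-s)f(s)\,ds$ satisfies
\[
\|V_{[0,n]}(w)\|_p\le CAn^H .
\]
If $u\le n$, then also $\|w(0)\|_p\le CAn^H$.
\end{lemma}

\begin{proof}
The last assertion follows from \eqref{eq:mu} and \eqref{eq:K}. For the first, write $K'(t)=\mu_1((t,\infty))$, where $|\mu_1|((t,\infty))\le Ct^{H-3/2}$. The function $w$ is continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$, with
\[
w'(x)=\int_{(x,\infty)}\mu_1(dy)\int_{(u+x-y)_+}^uf(s)\,ds .
\]
Splitting the inner integral into pieces of length at most $n$ bounds its norm by $CA(y^{1/2}+yn^{-1/2})$. Since $H<1/2$, summation over the ranges $2^ix<y\le2^{i+1}x$ gives
\[
\|w'(x)\|_p\le CA\bigl(x^{H-1}+n^{-1/2}x^{H-1/2}\bigr).
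\]
Integrating over $(0,n)$ completes the proof.
\end{proof}

We use Burkholder's inequality for martingale differences in the form $\|\sum\zeta_k\|_p^2\le C\sum\|\zeta_k\|_p^2$, $p\ge2$. The following consequence is a variant of the dyadic arguments of \citet{PUW} and \citet{Le}.

\begin{lemma}\label{lem:dyadic}
Let $L$ be a power of two, and let $x_k\in L^p$ be $\G_{k+1}$-measurable for $k<n$. Put $S_{u,v}=\sum_{u\le k<v}x_k$. Suppose that $\|\E_uS_{u,v}\|_p\le\omega(\ell)$ whenever $v-u\le\ell\le L$. Then, for all $u<v\le n$,
\[
\Bigl\|\sum_{u\le k<v}\E_kx_k\Bigr\|_p\le C(v-u)^{1/2}\sum_{\ell\le L}\frac{\omega(\ell)}{\ell^{1/2}}+C(v-u)\frac{\omega(L)}L .
\]
\end{lemma}

\begin{proof}
Let $T_\ell$ be the sum of $\E_kS_{k,(k+\ell)\wedge v}$ over $k=u,u+\ell,u+2\ell,\dots$ with $k<v$. We must estimate $T_1$. The difference $T_\ell-T_{2\ell}$ is the sum of
\[
(\E_k-\E_{k-\ell})S_{k,(k+\ell)\wedge v},\qquad k=u+\ell,\ u+3\ell,\dots,\quad k<v .
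\]
These are at most $(v-u)/\ell$ martingale differences, each of norm at most $2\omega(\ell)$. Hence $\|T_\ell-T_{2\ell}\|_p\le C(v-u)^{1/2}\ell^{-1/2}\omega(\ell)$.

Sum this bound until $\ell$ first equals $L$ or is at least $v-u$. If $\ell\ge v-u$ at that point, then $\ell<2(v-u)$ and $\|T_\ell\|_p\le\omega(\ell)\le\sqrt2\,(v-u)^{1/2}\ell^{-1/2}\omega(\ell)$. Otherwise $\ell=L<v-u$ and $\|T_L\|_p\le2(v-u)\omega(L)/L$.
\end{proof}

\subsection{Construction of the Counterterms}

Let $N=\lceil1/H\rceil$ in the setting of Theorem~\ref{thm:main}; note that $2J_*\le N$. In the setting of Theorem~\ref{thm:low}, let $N=2$. Set
\[
\Phi_\varepsilon(y,x):=\varepsilon\sigma(y)x-\sum_{j=2}^N\varepsilon^jc_j(y),\qquad c_1:=0 .
\]
For a deterministic continuous curve $g$, we expand the equation $F=\Phi_\varepsilon(g+K*F,\xi)$ in powers of $\varepsilon$. Writing $[\varepsilon^j]$ for the $j$th Taylor coefficient at zero, define recursively
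\begin{equation}\label{eq:Fj}
F_j(s;g):=[\varepsilon^j]\,\Phi_\varepsilon\Bigl(g(s)+\sum_{i<j}\varepsilon^iU_i(s;g),\xi(s)\Bigr),\qquad U_j:=K*F_j,\qquad 1\le j\le N .
\end{equation}
Then $F_j(s;g)=P_j(s;g)-c_j(g(s))$, where $P_j$ involves only $\sigma$ and $c_2,\dots,c_{j-1}$. Identifying $y\in\R^d$ with a constant curve, we choose
\begin{equation}\label{eq:cj}
c_j(y):=\lim_{\ell\to\infty}\frac1\ell\,\E\int_0^\ell P_j(s;y)\,ds .
\end{equation}
Proposition~\ref{prop:coeff} shows that these limits exist. By induction, the symmetry $\xi\mapsto-\xi$ gives $c_j=0$ for odd $j$. Also by induction, each component of $c_j$ lies in the finite-dimensional span of the products of $j$ entries or partial derivatives of $\sigma$ of total order $j-1$. If $\phi(t)=t^{H-1/2}\mathrm{Id}$, then $K=\phi$, so $c_j$ does not depend on $h$.

Define
\[
M_j(n;g):=\E\int_0^nF_j(s;g)\,ds,\qquad W^u_j(t;g):=\int_0^uK(u+t-s)F_j(s;g)\,ds .
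\]
We have $F_1=\sigma(g)\xi$, so $M_1=0$. Moreover,
\[
\E P_2(s;g)=\sum_aD\sigma_a(g(s))\int_{\lfloor s\rfloor}^sK(s-t)\sigma_a(g(t))\,dt .
\]
This gives \eqref{eq:rho1}. It also shows that $M_2(1;\cdot)$ vanishes on constant curves and that, under \eqref{eq:A1} alone,
\begin{equation}\label{eq:M2}
|M_2(1;g)|\le C\int_0^1|g(s)-g(0)|\,ds .
\end{equation}

Assume \eqref{eq:A2} for the rest of this subsection, and put $r_j:=2(N-j)+1$. If $c_i\in C_b^{r_i+1}$ for $i\le j$, then \eqref{eq:Fj} shows that $F_j$ has $r_j+1$ continuous derivatives in $g$ for the supremum norm. On each $[0,n]$ they are bounded, uniformly in $g$, by a polynomial in $\max_{k\le n}|\xi_k|$. This justifies the differentiations under expectations below.

Restarting the equation at time $u$ gives the identity
\begin{equation}\label{eq:restart}
\begin{aligned}
\E_u\int_u^vF_j(s;g)\,ds&=[\varepsilon^j]\sum_{i\le j}\varepsilon^iM_i\Bigl(v-u;\theta_ug+\sum_{i'\le j}\varepsilon^{i'}W^u_{i'}\Bigr)\\
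&=M_j(v-u;\theta_ug)+R_j(u,v;g),
\end{aligned}
\end{equation}
where
\begin{equation}\label{eq:Rj}
R_j(u,v;g):=\sum_{i=2}^{j-1}\sum_{q=1}^{j-i}\frac1{q!}\sum_{\substack{j_1+\dots+j_q=j-i\\ j_1,\dots,j_q\ge1}}D^qM_i(v-u;\theta_ug)\bigl[W^u_{j_1},\dots,W^u_{j_q}\bigr].
\end{equation}
To verify it, fix the noise and a bounded time interval. The sum $\widehat F=\sum_{i\le j}\varepsilon^iF_i$ solves
\[
\widehat F=\Phi_\varepsilon(g+K*\widehat F,\xi)+O(\varepsilon^{j+1}),
\]
uniformly in $g$. The right-hand side is a contraction for small $\varepsilon$, so this relation determines $\widehat F$ up to $O(\varepsilon^{j+1})$. The shift $\theta_u\widehat F$ solves the same relation with input $\theta_ug+\sum_i\varepsilon^iW_i^u$ and noise $\theta_u\xi$. This input is $\G_u$-measurable, and this noise is independent of $\G_u$. Comparing coefficients and applying $\E_u$ proves \eqref{eq:restart}. The identity holds for any choice of $c_j$, and $R_j$ does not involve $c_j$.

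For a continuous curve $g$ of bounded variation on $[0,n]$, set
\[
\|g\|_{[0,n]}:=\sup_{[0,n]}|g|+V_{[0,n]}(g),\qquad
\langle g\rangle:=1+\max_{0\le u<v\le n}\frac{V_{[u,v]}(g)}{(v-u)^{1/2}} .
\]
Restriction, integer shifts and convex combination with a constant curve do not increase $\langle g\rangle$. We write $X\lesssim X'$ if $X\le C\langle g\rangle^CX'$, with $C$ independent of $g$ and $n$. The symbol $\partial^r$ denotes an $r$th derivative with respect to $g$ in arbitrary deterministic continuous directions $\psi_1,\dots,\psi_r$ with $\|\psi_i\|_{[0,n]}\le1$.

\begin{proposition}\label{prop:coeff}
For $1\le j\le N$, the limit \eqref{eq:cj} exists and $\|c_j\|_{C_b^{r_j+1}}\le C$. Moreover, for $0\le r\le r_j$, $p\ge2$, $0\le u<n$ and $0\le s\le t\le n$,
\begin{align}
|\partial^rM_j(n;g)|&\lesssim n^{(j-2)H}\bigl(1+V_{[0,n]}(g)\bigr),\label{eq:a}\\
\Bigl\|\sup_{[u,u+1)}|\partial^rF_j|\Bigr\|_p&\lesssim n^{(j-1)H},\label{eq:b}\\
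\Bigl\|\int_s^t\partial^rF_j\Bigr\|_p&\lesssim n^{(j-1)H}(t-s)^{1/2},\label{eq:c}\\
\bigl\|\,\|\partial^rW^u_j\|_{[0,n]}\bigr\|_p&\lesssim n^{jH}.\label{eq:d}
\end{align}
\end{proposition}

\begin{proof}
We argue by induction on $j$, for all $p$, $n$ and $g$ simultaneously. For $j=1$, we have $c_1=M_1=R_1=0$, and only Step~4 is needed.

\emph{Step 1: the restart defect.} Apply $\partial^r$, with $r\le r_j+1$, to \eqref{eq:Rj}. The derivatives of $M_i$ that appear have order at most $j-i+r_j+1\le r_i$. The derivatives of the $W^u_{i'}$, $i'<j$, have order at most $r_j+1\le r_{i'}$. The bounds \eqref{eq:a} and \eqref{eq:d} at lower orders, together with H\"older's inequality, therefore give
\begin{equation}\label{eq:Rbound}
\|\partial^rR_j(u,v;g)\|_p\lesssim n^{(j-2)H}\bigl(1+V_{[u,v]}(g)\bigr),\qquad r\le r_j+1,\quad u<v\le n .
\end{equation}
Here \eqref{eq:a} may be used with random directions because it bounds a deterministic multilinear form.

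\emph{Step 2: existence of $c_j$.} Set
\[
\Delta_1(g):=\E\int_0^1P_j(s;g)\,ds,\qquad \Delta_\ell(g):=\E R_j(\ell/2,\ell;g)\quad(\ell\ge2).
\]
These functionals do not involve $c_j$, and $\Delta_\ell$ depends only on $g|_{[0,\ell]}$. The derivatives of $\Delta_1$ up to order $r_j+1$ are bounded. Thus \eqref{eq:Rbound} with $n=\ell$ gives
\begin{equation}\label{eq:Delta}
|\partial^r\Delta_\ell(g)|\lesssim\ell^{(j-2)H}\bigl(1+V_{[0,\ell]}(g)\bigr),\qquad r\le r_j+1 .
\end{equation}
By \eqref{eq:restart}, $M_j(\ell;g)=M_j(\ell/2;g)+M_j(\ell/2;\theta_{\ell/2}g)+\Delta_\ell(g)$. If $n$ is a power of two, iteration yields
\begin{equation}\label{eq:tree}
\E\int_0^nP_j(s;g)\,ds=\sum_{\ell\le n}\ \sum_{k<n/\ell}\Delta_\ell(\theta_{k\ell}g).
\end{equation}
Taking $g$ constant, we find
\begin{equation}\label{eq:series}
c_j(y)=\sum_\ell\ell^{-1}\Delta_\ell(y).
\end{equation}
Since $(j-2)H\le(N-2)H<1$, this series converges in $C_b^{r_j+1}$ by \eqref{eq:Delta}.

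\emph{Step 3: proof of \eqref{eq:a}.} For $n$ a power of two, \eqref{eq:tree} and \eqref{eq:series} give
\begin{equation}\label{eq:local}
\begin{aligned}
M_j(n;g)={}&\sum_{\ell\le n}\ \sum_{k<n/\ell}\frac1\ell\int_{k\ell}^{(k+1)\ell}\bigl[\Delta_\ell(\theta_{k\ell}g)-\Delta_\ell(g(s))\bigr]\,ds\\
&-\sum_{\ell>n}\frac1\ell\int_0^n\Delta_\ell(g(s))\,ds .
\end{aligned}
\end{equation}
Let $r\le r_j$ and $s\in I=[k\ell,(k+1)\ell]$. We claim that
\begin{equation}\label{eq:bracket}
\bigl|\partial^r\bigl[\Delta_\ell(\theta_{k\ell}g)-\Delta_\ell(g(s))\bigr]\bigr|\lesssim\ell^{(j-2)H}\Bigl(V_I(g)+\sum_{i\le r}V_I(\psi_i)\Bigr).
\end{equation}
Start from $D^r\Delta_\ell(\theta_{k\ell}g)[\theta_{k\ell}\psi_1,\dots,\theta_{k\ell}\psi_r]$, and first replace the base point by the constant $g(s)$. If $V_I(g)\le1$, use the mean value theorem and \eqref{eq:Delta} at order $r+1$, noting that $\|\theta_{k\ell}g-g(s)\|_{[0,\ell]}\le2V_I(g)$. If $V_I(g)>1$, bound the two terms separately by \eqref{eq:Delta}. In both cases the change is $\lesssim\ell^{(j-2)H}V_I(g)$. Next, at the constant base point, replace the directions one at a time by $\psi_i(s)$. Each replacement costs at most $C\ell^{(j-2)H}V_I(\psi_i)$. This proves \eqref{eq:bracket}.

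Total variation is additive over the intervals $I$. Hence scale $\ell$ contributes $\lesssim\ell^{(j-2)H}(1+V_{[0,n]}(g))$ to the derivative of the first line of \eqref{eq:local}. The derivative of the second line is at most
\[
Cn\sum_{\ell>n}\ell^{(j-2)H-1}\le Cn^{(j-2)H}.
\]
If $j=2$, then $R_2=0$. In that case only $\ell=1$ occurs, \eqref{eq:local} holds for every $n$, and \eqref{eq:a} follows. If $j\ge3$, summing a geometric series proves \eqref{eq:a} for powers of two. For any other $n$, let $\ell$ be the largest power of two below $n$ and write
\[
M_j(n;g)=M_j(\ell;g)+\E R_j(\ell,n;g)+M_j(n-\ell;\theta_\ell g).
\]
The first two terms satisfy the required bound, and $n-\ell<n/2$. Iterating on the last term gives another geometric series, which proves \eqref{eq:a}.

\emph{Step 4: the remaining bounds.} On $[u,u+1)$, the function $\partial^rF_j$ is a finite sum of terms, each bounded by $C(1+|\xi_u|)$ times a product of derivatives of $U_{j_1},\dots,U_{j_q}$ with $j_1+\dots+j_q\le j-1$. Also,
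\[
U_i(u+s)=W_i^u(s)+K*(\theta_uF_i)(s).
\]
For $i<j$, the bounds \eqref{eq:b} and \eqref{eq:d} show that the supremum over $[u,u+1)$ of each such derivative of $U_i$ is $\lesssim n^{iH}$ in every $L^p$. H\"older's inequality gives \eqref{eq:b}.

By \eqref{eq:restart}, \eqref{eq:a}, \eqref{eq:Rbound} and the definition of $\langle g\rangle$,
\[
\Bigl\|\E_u\int_u^v\partial^rF_j\Bigr\|_p\lesssim n^{(j-2)H}(v-u)^{1/2}.
\]
Apply Lemma~\ref{lem:dyadic} to $x_k=\int_k^{k+1}\partial^rF_j$ with $n\le L<2n$, and apply Burkholder's inequality and \eqref{eq:b} to $x_k-\E_kx_k$. This yields
\[
\Bigl\|\int_u^v\partial^rF_j\Bigr\|_p\lesssim\bigl(n^{(j-2)H}\log(2n)+n^{(j-1)H}\bigr)(v-u)^{1/2},
\]
which is \eqref{eq:c} for integer endpoints. Incomplete mesh intervals are covered by \eqref{eq:b}. Finally, \eqref{eq:d} follows from \eqref{eq:c} and Lemma~\ref{lem:memory}.
\end{proof}

\subsection{From One Mesh Interval to Long Blocks}

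In this subsection and the next, $Y^h$ is the solution of \eqref{eq:wz} with all the counterterms constructed above:
\begin{equation}\label{eq:full}
\rho^h=\rho^h_{\rm all}:=\sum_{j=2}^Nh^{(j-1)H-1/2}c_j .
\end{equation}
We also assume temporarily that
\begin{equation}\label{eq:trunc}
\|b\|_\infty\le C/\lambda .
\end{equation}
This assumption is removed in the proof of Proposition~\ref{prop:moments}.

For $0\le t\le\nu$, let $U(t)=Y^h_{ht}$, $f=\Phi_\lambda(U,\xi)$ and $f_0=\lambda h^{1/2}b(U)$. A change of variables gives
\begin{equation}\label{eq:scaled}
U=y_0+K*f+K_0*f_0,\qquad Z_{ht}=\frac{h^{1/2}}\lambda\int_0^tf(s)\,ds .
\end{equation}
With $\beta:=1+\sup_{t\le T}|b(Y_t^h)|$, we have
\begin{equation}\label{eq:fbound}
\lambda\beta\le C,\qquad |f|\le C\lambda(1+|\xi|),\qquad |f_0|\le\lambda h^{1/2}\beta\le Ch^{1/2}\le C\lambda .
\end{equation}
The forward curve at time $k\le\nu$ is
\[
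g_k(t):=y_0+\int_0^k\bigl[K(k+t-s)f(s)+K_0(k+t-s)f_0(s)\bigr]\,ds,\qquad t\ge0 .
\]
It is continuous and $\G_k$-measurable, and
\begin{equation}\label{eq:forward}
\theta_kU=g_k+K*\theta_kf+K_0*\theta_kf_0 .
\end{equation}
Let $F^k_j$ and $U_j^k$ be the coefficients \eqref{eq:Fj} with input $g_k$ and noise $\theta_k\xi$. The symbol $\Xi_k$ denotes a quantity $C(1+|\xi_k|)^C$, where $C$ may change from line to line.

\begin{lemma}\label{lem:cell}
In the setting of either theorem, for $k<\nu$,
\[
\sup_{0\le s<1}\Bigl|f(k+s)-\sum_{j=1}^N\lambda^jF^k_j(s)\Bigr|\le\Xi_k\bigl(\lambda^{N+1}+\lambda^2h^{1/2}\beta\bigr).
\]
\end{lemma}

\begin{proof}
Let $\delta_i$ be the left-hand side with the sum stopped at $j=i$. Then $\delta_0\le\Xi_k\lambda$. By \eqref{eq:forward}, the curve $\widehat U=g_k+\sum_{j\le i}\lambda^jU_j^k$ is within $C(\delta_i+\lambda h^{1/2}\beta)$ of $\theta_kU$ on $[0,1]$. For $i<N$, Taylor's formula gives
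\[
\Bigl|\Phi_\lambda(\widehat U,\xi_k)-\sum_{j\le i+1}\lambda^jF_j^k\Bigr|\le\Xi_k\lambda^{i+2}\qquad\text{on }[0,1).
\]
This uses only $\sigma\in C_b^N$ and $c_j\in C_b^{N+1-j}$. Since $\Phi_\lambda(\cdot,\xi_k)$ has Lipschitz constant at most $\Xi_k\lambda$, we obtain
\[
\delta_{i+1}\le\Xi_k\bigl(\lambda\delta_i+\lambda^2h^{1/2}\beta+\lambda^{i+2}\bigr).
\]
Iterating $N$ times proves the lemma.
\end{proof}

Fix a power of two $L$ with $h^{-1/2}\le L<2h^{-1/2}$, so that $\lambda L^H\le Ch^{H/2}$. By \eqref{eq:mu},
\begin{equation}\label{eq:kernelvar}
\int_0^\infty\bigl[V_{[x,x+n]}(K)+V_{[x,x+n]}(K_0)\bigr]\,dx\le Cn^{H+1/2}.
\end{equation}
Together with \eqref{eq:fbound}, this gives
\[
V_{[u,v]}(g_k)\le C\lambda(v-u)^{H+1/2}\Bigl(1+\max_{i<\nu}|\xi_i|\Bigr).
\]
The maximum has $L^p$ norm at most $C\sqrt{\log\nu}$. For a fixed interval, Minkowski's inequality avoids the maximum altogether. With $\langle g_k\rangle$ computed on $[0,L]$, we thus have, for every $p$,
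\begin{equation}\label{eq:crude}
\|\langle g_k\rangle\|_p\le C,\qquad \|V_{[0,n]}(g_k)\|_p\le C\lambda n^{H+1/2}.
\end{equation}

The next proposition is the central estimate. It shows that conditional means of order $\lambda^2$ do not accumulate over as many as $L$ mesh intervals.

\begin{proposition}\label{prop:block}
Assume \eqref{eq:A2}. If $u<v\le\nu$ and $v-u\le n\le L$, then
\[
\Bigl\|\E_u\int_u^vf\Bigr\|_p\le C\lambda^2\,\|\beta\|_{3p}\Bigl(1+\max_{k\le\nu}\|V_{[0,n]}(g_k)\|_{3p}\Bigr).
\]
\end{proposition}

\begin{proof}
Let $M(n';g):=\sum_{j=2}^N\lambda^jM_j(n';g)$, so that $M(0;g)=0$. Since $\lambda L^H\le C$, the bound \eqref{eq:a} gives
\begin{equation}\label{eq:Mbound}
|M(n';g)|+|\partial^1M(n';g)|\lesssim\lambda^2\bigl(1+V_{[0,n']}(g)\bigr),\qquad 1\le n'\le L .
\end{equation}
Fix $u\le k<v$ and put $n'=v-k-1$. For a bounded function $\psi$ on $[0,1)$, let $\mathcal W\psi(t)=\int_0^1K(1+t-s)\psi(s)\,ds$, and define $\mathcal W_0$ likewise from $K_0$. By \eqref{eq:A1},
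\begin{equation}\label{eq:W}
\|\mathcal W\psi\|_{[0,L]}+\|\mathcal W_0\psi\|_{[0,L]}\le C\|\psi\|_\infty\int_0^1(1-s)^{H-1/2}ds\le C\|\psi\|_\infty .
\end{equation}
For $0\le\varepsilon\le\lambda$, define
\[
g^\varepsilon:=\theta_1g_k+\sum_{j=1}^N\varepsilon^j\mathcal WF_j^k,\qquad
\Psi(\varepsilon):=\sum_{j=1}^N\varepsilon^j\Bigl(\int_0^1F^k_j+M_j(n';g^\varepsilon)\Bigr).
\]
The identity \eqref{eq:restart}, with restart time $1$, shows that
\begin{equation}\label{eq:Psi}
\E_k[\varepsilon^j]\Psi=M_j(n'+1;g_k),\qquad j\le N .
\end{equation}

We compare $\Psi(\lambda)$ first with the true dynamics and then with its Taylor polynomial. We have $g_{k+1}=\theta_1g_k+\mathcal W\theta_kf+\mathcal W_0\theta_kf_0$. Also, $NH\ge1$ implies $\lambda^{N+1}\le\lambda^2h^{1/2}$. Lemma~\ref{lem:cell} and \eqref{eq:W} therefore give
\[
\|g_{k+1}-g^\lambda\|_{[0,L]}\le\Xi_k\lambda h^{1/2}\beta .
\]
The curves $g^\varepsilon$, and the segment from $g^\lambda$ to $g_{k+1}$, lie within distance $\Xi_k$ of $\theta_1g_k$ in this norm. For each such curve $g$, restricted to $[0,n']$, we have
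\[
\langle g\rangle\le\Xi_k\langle g_k\rangle,\qquad 1+V_{[0,n']}(g)\le\Xi_k\bigl(1+V_{[0,n]}(g_k)\bigr).
\]
Put $\Theta_k=\Xi_k\langle g_k\rangle^C(1+V_{[0,n]}(g_k))$. By Lemma~\ref{lem:cell} and \eqref{eq:Mbound},
\begin{equation}\label{eq:err1}
\Bigl|\int_k^{k+1}f+M(n';g_{k+1})-\Psi(\lambda)\Bigr|\le\Theta_k\lambda^2h^{1/2}\beta .
\end{equation}
Next expand $\varepsilon\mapsto M_j(n';g^\varepsilon)$ to order $N-j$. The remainder involves at most $N+1-j\le r_j$ derivatives of $M_j$, in directions of norm at most $\Xi_k$. By \eqref{eq:a},
\begin{equation}\label{eq:err2}
\Bigl|\Psi(\lambda)-\sum_{j=1}^N\lambda^j[\varepsilon^j]\Psi\Bigr|\le\Theta_k\lambda^{N+1}L^{(N-2)H}\le C\Theta_k\lambda^2h^{NH/2}\le C\Theta_k\lambda^2h^{1/2}.
\end{equation}

Combining \eqref{eq:Psi}, \eqref{eq:err1} and \eqref{eq:err2}, we obtain
\[
\int_k^{k+1}f+M(v-k-1;g_{k+1})-M(v-k;g_k)=\zeta_k+\mathcal R_k,
\]
where $\E_k\zeta_k=0$ and $|\mathcal R_k|\le C\Theta_k\lambda^2h^{1/2}\beta$. The sum over $k$ telescopes, so
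\[
\E_u\int_u^vf=M(v-u;g_u)+\sum_{u\le k<v}\E_u\mathcal R_k .
\]
There are fewer than $2h^{-1/2}$ terms. The assertion follows from \eqref{eq:Mbound}, the first bound in \eqref{eq:crude}, and H\"older's inequality.
\end{proof}

\subsection{Uniform Moments and Comparison with It\^o Integrals}

Let $\delta_h=h^H$ in the setting of Theorem~\ref{thm:main}, and let $\delta_h=h^{2H-1/2}$ in the setting of Theorem~\ref{thm:low}. In both cases $h^H\le\delta_h\le1$. Set $A_k:=\E_k(Z_{t_{k+1}}-Z_{t_k})$.

\begin{proposition}\label{prop:moments}
For every $p$ and all sufficiently small $h$, without assuming \eqref{eq:trunc},
\begin{equation}\label{eq:moments}
[Z]_p\le C,\qquad \Bigl\|\sum_{u\le k<v}A_k\Bigr\|_p\le C\delta_h(t_v-t_u)^{1/2}\quad(u<v\le\nu).
\end{equation}
\end{proposition}

\begin{proof}
Since $\|\dot Z_s\|_p\le Ch^{-1/2}$, Burkholder's inequality gives
\begin{equation}\label{eq:ZA}
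\|Z_t-Z_s\|_p\le C(t-s)^{1/2}+\Bigl\|\sum_{k:\,[t_k,t_{k+1}]\subset[s,t]}A_k\Bigr\|_p .
\end{equation}
We assume \eqref{eq:trunc} in the first two steps.

\emph{Step 1: the setting of Theorem~\ref{thm:main}.} Apply Lemma~\ref{lem:dyadic} to $x_k=\int_k^{k+1}f$. By Proposition~\ref{prop:block}, \eqref{eq:crude} and $\lambda\beta\le C$, we may take $\omega(\ell)=C\lambda(1+\lambda\ell^{H+1/2})$. For this choice, $\sum_{\ell\le L}\ell^{-1/2}\omega(\ell)\le C\lambda$. Together with \eqref{eq:scaled} and \eqref{eq:ZA}, this gives
\[
\Bigl\|\int_s^tf\Bigr\|_p\le C\lambda(t-s)^{1/2}\qquad\text{whenever }0\le t-s\le L .
\]
We can now improve \eqref{eq:crude}. Use Lemma~\ref{lem:memory} for the part of $g_k$ containing $f$, and \eqref{eq:kernelvar} for the part containing $f_0$. For every $p$,
\[
\|V_{[0,L]}(g_k)\|_p\le C\bigl(\lambda L^H+h^{1/2}L^{H+1/2}\bigr)\le C .
\]
Proposition~\ref{prop:block} now allows $\omega(\ell)=C\lambda^2\|\beta\|_{3p}$. For all $u<v\le\nu$ we have $(v-u)/L\le T^{1/2}(v-u)^{1/2}$. Hence Lemma~\ref{lem:dyadic} and \eqref{eq:scaled} yield
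\begin{equation}\label{eq:Abeta}
\Bigl\|\sum_{u\le k<v}A_k\Bigr\|_p\le C\lambda\|\beta\|_{3p}(t_v-t_u)^{1/2}.
\end{equation}
Since $\lambda\beta\le C$, \eqref{eq:ZA} gives $[Z]_p\le C$ for every $p$. Then \eqref{eq:apriori} gives $\|\beta\|_{3p}\le C$, and \eqref{eq:Abeta} becomes the second bound in \eqref{eq:moments}.

\emph{Step 2: the setting of Theorem~\ref{thm:low}.} By \eqref{eq:forward}, \eqref{eq:fbound} and \eqref{eq:apriori},
\[
\|g_k(s)-g_k(0)\|_p\le C\lambda(1+[Z]_p),\qquad 0\le s\le1 .
\]
Lemma~\ref{lem:cell} with $N=2$, the identity $M_1=0$, and \eqref{eq:M2} then give
\begin{equation}\label{eq:Alow}
\|A_k\|_p\le Ch\bigl(h^{2H-1/2}(1+[Z]_p)+\lambda\|\beta\|_{2p}\bigr).
\end{equation}
By \eqref{eq:ZA}, $[Z]_p\le C+Ch^{2H-1/2}[Z]_p$. Since $[Z]_p$ is finite and $H>1/4$, we obtain $[Z]_p\le C$ for small $h$. As $p$ is arbitrary, \eqref{eq:apriori} gives $\|\beta\|_{2p}\le C$. Now \eqref{eq:Alow} reads $\|A_k\|_p\le Ch\delta_h$, which proves \eqref{eq:moments}.

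\emph{Step 3: removal of \eqref{eq:trunc}.} Compose $b$ with the projection onto the ball of radius $1/\lambda$ about the origin. The new drift satisfies \eqref{eq:trunc}, with the same value at zero and no larger Lipschitz constant. Let $\widetilde Y^h$ and $\widetilde Z$ be the corresponding processes. By the preceding steps and \eqref{eq:apriori}, all moments of $\|\widetilde Y^h\|_\infty$ remain bounded as $h\to0$. Thus $\widetilde Y^h$ leaves the ball with probability $O(h^q)$ for every $q$. Outside this event, $Y^h=\widetilde Y^h$ by uniqueness. The time derivatives of $Z$ and $\widetilde Z$ are $O(h^{-1/2})$ in $L^{2p}$, so their difference is $O(h)$ in $L^p$, uniformly in time. Hence \eqref{eq:moments} passes from $\widetilde Z$ to $Z$.
\end{proof}

Let $\eta(s)=t_k$ for $s\in(t_k,t_{k+1}]$, and let $\eta(0)=0$. The process $Y^h_{\eta(\cdot)}$ is predictable. Define
\[
Q_t:=\int_0^t\sigma(Y^h_{\eta(s)})\,d(B^h-B)_s=\sigma(Y^h_{\eta(t)})(B^h_t-B_t),\qquad \Lambda:=\K Q .
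\]
The process $Y^h$ is $\G$-measurable, while $B-B^h$ consists of independent Brownian bridges that are independent of $\G$. Conditionally on $\G$, the process $\Lambda$ is therefore centered Gaussian. Put
\[
\Sigma_h^2:=h^{-2H}\sup_{t\le T,\,|e|=1}\Var(e\cdot\Lambda_t\mid\G),\qquad \mathfrak m_h:=h^{-H}\E\bigl[\|\Lambda\|_\infty\mid\G\bigr].
\]
We use the Gaussian concentration inequality \citep[Theorem~5.8]{BLM}. It states that if $S$ is the supremum of a continuous centered Gaussian process on a compact set, with variances at most $\Sigma^2$, then $\PP(\pm(S-\E S)>x)\le e^{-x^2/(2\Sigma^2)}$ for $x>0$.

\begin{lemma}\label{lem:gauss}
We have $\sup_t\|\Lambda_t\|_p\le Ch^H$ and
\[
\Sigma_h\le C,\qquad \mathfrak m_h\le\Sigma_h\sqrt{2\log\nu}+C,\qquad \bigl\|h^{-H}\|\Lambda\|_\infty-\mathfrak m_h\bigr\|_p\le C .
\]
In particular, $\|\Lambda\|_{p,\infty}\le Ch^H\sqrt{\log\nu}$.
\end{lemma}

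\begin{proof}
All norms and probabilities in this proof are conditional on $\G$. Since $\sigma$ is bounded and $Q$ vanishes at mesh points, $\|Q_t-Q_s\|_p\le C(|t-s|\wedge h)^{1/2}$. By \eqref{eq:mu}, \eqref{eq:K} and the proof of Lemma~\ref{lem:conv},
\[
\|\Lambda_t\|_p\le Ch^H,\qquad \|\Lambda_t-\Lambda_s\|_p\le C|t-s|^H .
\]
Thus $\Sigma_h\le C$. By Kolmogorov's criterion, the supremum of $|\Lambda|$ over one mesh interval has mean at most $Ch^H$. Concentration for the process $e\cdot\Lambda_t$ on each interval, followed by a union bound, gives
\[
\PP\bigl(h^{-H}\|\Lambda\|_\infty>C+x\bigr)\le\nu e^{-x^2/(2\Sigma_h^2)}.
\]
Integrating this tail bounds $\mathfrak m_h$. Concentration on the whole of $[0,T]$ gives the remaining estimate.
\end{proof}

\begin{proposition}\label{prop:compare}
For every $p$ and all sufficiently small $h$, $\|Y^h-Y-\Lambda\|_{p,\infty}\le C\delta_h$.
\end{proposition}

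\begin{proof}
Let $X:=Z-\int_0^\cdot\sigma(Y^h_{\eta(s)})\,dB^h_s$. By \eqref{eq:apriori} and Proposition~\ref{prop:moments}, $\|Y^h_s-Y^h_{\eta(s)}\|_{2p}\le Ch^H$. Therefore
\[
\dot X_s=\bigl(\sigma(Y^h_s)-\sigma(Y^h_{\eta(s)})\bigr)\dot B^h_s-\rho^h(Y^h_s)
\]
satisfies $\|\dot X_s\|_p\le Ch^{H-1/2}$. Moreover, $\E_k(X_{t_{k+1}}-X_{t_k})=A_k$. Burkholder's inequality and \eqref{eq:moments} give $[X]_p\le C(h^H+\delta_h)\le C\delta_h$. Hence $\|\K X\|_{p,\infty}\le C\delta_h$ by Lemma~\ref{lem:conv}. Since
\[
Z=\int_0^\cdot\sigma(Y^h_{\eta(s)})\,dB_s+Q+X,
\]
Lemma~\ref{lem:stab} applies with $\widetilde Y=Y^h$, $\overline Y=Y^h_{\eta(\cdot)}$, $\mathcal E=\Lambda+\K X$ and $\delta=C\delta_h$. This proves the assertion.
\end{proof}

\subsection{Completion of the Proofs}

Suppose that $a_h:=\rho^h_{\rm all}-\rho^h$ is bounded in $C_b^1$ uniformly in $h$. Equation \eqref{eq:wz} with counterterm $\rho^h$ is then the equation with counterterm \eqref{eq:full} and the additional drift $\phi*a_h(Y^h)$. This drift is covered by \eqref{eq:A1}: replace $\phi_0$ by the block matrix $(\phi_0,\phi)$ and $b$ by $(b,a_h)$. Let $Y^{a_h}$ denote the corresponding It\^o solution. Our constants depend on the drift only through its value at zero and its Lipschitz constant, so Proposition~\ref{prop:compare} gives
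\begin{equation}\label{eq:extra}
\|Y^h-Y^{a_h}-\Lambda\|_{p,\infty}\le C\delta_h .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement~1 has already been proved. For $\rho^h=\rho^h_J$ we have $\|a_h\|_{C_b^1}\le Ch^{(2J+1)H-1/2}$, since the odd $c_j$ vanish. Lemma~\ref{lem:stab}, with $\mathcal E=\phi*a_h(Y^{a_h})$, gives $\|Y^{a_h}-Y\|_{p,\infty}\le C\|a_h\|_\infty$. By \eqref{eq:extra},
\begin{equation}\label{eq:final}
\|Y^h-Y-\Lambda\|_{p,\infty}\le C\bigl(h^H+h^{(2J+1)H-1/2}\bigr).
\end{equation}
For $J=J_*$, the right-hand side is at most $Ch^H$. Lemma~\ref{lem:gauss} now proves statement~2.

For statement~3, let $G=\widehat Y-Y^h$. This process is $\G$-measurable, so $G+\Lambda$ and $G-\Lambda$ have the same law. The triangle inequality gives $\|\Lambda\|_{p,\infty}\le\|G+\Lambda\|_{p,\infty}$. Using \eqref{eq:final} twice, we obtain
\[
\|Y^h-Y\|_{p,\infty}\le\|G+\Lambda\|_{p,\infty}+Ch^H\le\|\widehat Y-Y\|_{p,\infty}+2Ch^H .
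\]

For statement~4, let
\[
S:=\sup_{t\le T}\|\sigma(Y_t)\|_{\rm op},\qquad S_h:=\max_{k<\nu}\|\sigma(Y^h_{t_k})\|_{\rm op}.
\]
By statement~2, $S_h\to S$ in probability. In view of \eqref{eq:final} and Lemma~\ref{lem:gauss}, it suffices to prove that the uniformly bounded variables $\mathfrak m_h/\sqrt{2\log\nu}$ converge to $\gamma_HS$ in probability.

For $k<\nu$ and $\vartheta\in[0,1]$, decomposition over mesh intervals gives
\begin{equation}\label{eq:bridges}
h^{-H}\Lambda_{(k+\vartheta)h}=\sum_{i=0}^k\sigma(Y^h_{t_{k-i}})\,\chi_{k,i}.
\end{equation}
Here $\chi_{k,i}$ is a centered Gaussian vector with covariance $q_i(\vartheta)\mathrm{Id}$, determined by the bridge on $[t_{k-i},t_{k-i+1}]$. Hence $\Sigma_h\le\gamma_HS_h$, and Lemma~\ref{lem:gauss} gives the required upper bound.

For the lower bound, fix $\vartheta$ attaining $\gamma_H$ and condition on $\G$. Choose $k_0<\nu$ and a unit vector $e$ with $|\sigma(Y^h_{t_{k_0}})^\top e|=S_h$. Let $R=\lceil\log\nu\rceil$. For large $\nu$ we can choose $\nu'=\lfloor\nu/R^2\rfloor$ indices $k\in[R,\nu-1]$, pairwise at least $R$ apart and all within $2\nu/R$ of $k_0$. For these indices, let $G_k=h^{-H}e\cdot\Lambda_{(k+\vartheta)h}$.

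By \eqref{eq:bridges}, distinct $G_k$ have conditional covariance at most $C(\sum_{i\ge R}q_i(\vartheta))^{1/2}$, which tends to zero. Their conditional variances are at least $\gamma_H^2S_h^2-o(1)$, where $o(1)$ is uniform in $k$ and tends to zero in probability. Indeed, the times $t_{k-i}$ with $i\le R$ lie within $o(1)$ of $t_{k_0}$, and $Y^h$ converges uniformly to the continuous process $Y$. Thus
\[
\Var(G_k-G_{k'}\mid\G)\ge2\bigl(\gamma_H^2S_h^2-o(1)\bigr)_+\qquad(k\ne k').
\]
The Sudakov--Fernique inequality \citep[Theorem~2.2.3]{AT} states that, of two centered Gaussian vectors, the one with larger variances of all coordinate differences has the larger expected maximum. We compare $(G_k)$ with independent variables. The expected maximum of $\nu'$ independent standard normal variables is asymptotic to $\sqrt{2\log\nu'}$, and $\log\nu'\sim\log\nu$. Consequently,
\[
\mathfrak m_h\ge\bigl(\gamma_HS_h-o(1)\bigr)\sqrt{2\log\nu},
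\]
which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Here $\rho^h_{\rm all}=\rho^h_1$, so statement~1 follows from Proposition~\ref{prop:compare} and Lemma~\ref{lem:gauss}. For statement~2, we have $a_h=\rho^h_1$, which is bounded in $C_b^1$ because $\phi$ is bounded. Thus \eqref{eq:extra} holds with $\delta_h=h^{1/2}$. Lemma~\ref{lem:stab}, applied to the equation for $Y^\circ$, gives
\[
\|Y^{a_h}-Y^\circ\|_{p,\infty}\le C\|\rho^h_1-\rho\|_\infty\le C\bigl|\kappa_h-\tfrac12\phi(0+)\bigr|\le CV_{(0,h]}(\phi).
\]
Lemma~\ref{lem:gauss} concludes the proof.
\end{proof}

\begin{corollary}\label{cor:as}
In Theorem~\ref{thm:main} with $J=J_*$, for every $\alpha<H$,
\[
h^{-\alpha}\sup_{t\le T}|Y^h_t-Y_t|\longrightarrow0\qquad\text{almost surely}
\]
as $\nu\to\infty$ through all integers. The same holds for $Y^h-Y^\circ$ in Theorem~\ref{thm:low}(2) if $V_{(0,h]}(\phi)=O(h^{1/2})$.
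\end{corollary}

\begin{proof}
By Markov's inequality, the displayed quantity exceeds a fixed positive number with probability at most $C\nu^{-p(H-\alpha)}(\log\nu)^{p/2}$. This is summable for large $p$, and the Borel--Cantelli lemma applies.
\end{proof}

\section{How Many Counterterms Are Needed}\label{sec:number}

The second term in \eqref{eq:rate} is the size of the first omitted counterterm. This section shows that it cannot be improved.

\begin{proposition}\label{prop:number}
Let $0<H<1/2$, $0\le J<J_*$, $\phi(t)=t^{H-1/2}\mathrm{Id}$, $b=0$ and $y_0=0$. Take $m=J+1$ and $d=2m$. There are $\sigma\in C_b^\infty$ and $c>0$ such that, with $\rho^h=\rho^h_J$ and for all sufficiently small $h$,
\[
\PP\bigl(|Y^h_T-Y_T|\ge c\,h^{(2J+1)H-1/2}\bigr)\ge\tfrac12 .
\]
\end{proposition}

\begin{proof}
Choose $\chi\in C_b^\infty(\R)$ with $|\chi(x)|\le|x|$ everywhere and $\chi(x)=x$ on $[-R,R]$. Let $a(i)\in\{1,\dots,m\}$ be congruent to $i$ modulo $m$. Using superscripts for coordinates, define
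\[
(\sigma(y)x)^1=x^1,\qquad (\sigma(y)x)^i=\chi(y^{i-1})\,x^{a(i)}\quad(2\le i\le d).
\]
Let $O=(-R,R)^{d-1}\times\R$, let $\alpha=H+1/2$, and let $e_d$ be the last basis vector. We claim that, on $O$,
\begin{equation}\label{eq:example}
c_j=0\quad(j\ne d),\qquad c_d=\varkappa\,e_d,\qquad \varkappa:=\frac{\Gamma(\alpha)^{d-1}}{\Gamma((d-1)\alpha+2)}>0 .
\end{equation}

Suppose that this holds at all orders below $j$, and let $y\in O$. The lower counterterms are constant near $y$ and act only on the last coordinate, on which $\sigma$ does not depend. They therefore do not affect $P_j(s;y)$. The $i$th coordinate of $P_j(s;y)$ vanishes if $j>i$. If $j\le i$, then, with $y^0:=1$ and $s_i:=s$, it equals
\[
y^{i-j}\int_{0<s_{i-j+1}<\dots<s_{i-1}<s}\ \prod_{q=i-j+2}^i(s_q-s_{q-1})^{\alpha-1}\prod_{q=i-j+1}^i\xi^{a(q)}(s_q)\,ds_{i-j+1}\cdots ds_{i-1}.
\]
If $j<2m$, some coordinate of $\xi$ occurs exactly once, so the expectation is zero. If $j=i=2m$, the product of the noises has expectation one when $s_q$ and $s_{q+m}$ lie in the same mesh interval for every $q\le m$, and zero otherwise. Since the times are ordered, this condition means that they all lie in one interval. Therefore
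\[
c_d=e_d\int_{0<s_1<\dots<s_d<1}\prod_{q=2}^d(s_q-s_{q-1})^{\alpha-1}\,ds_1\cdots ds_d=\varkappa\,e_d,
\]
which proves \eqref{eq:example}.

Applying Lemma~\ref{lem:conv} to one coordinate after another bounds $\|Y\|_{p,\infty}$ independently of $R$. Fix $R$ such that $\PP(\|Y\|_\infty\le R-1)\ge3/4$. Let $\overline Y^h$ be the approximation with $J_*$ counterterms. On the event that $\overline Y^h$ stays in $O$, uniqueness and \eqref{eq:example} give
\[
Y^h_t=\overline Y^h_t+h^{(2J+1)H-1/2}\,\frac{\varkappa\,t^\alpha}{\alpha}\,e_d .
\]
By Theorem~\ref{thm:main}, the probability of this event has lower limit at least $3/4$, and $\|\overline Y^h_T-Y_T\|_2\le Ch^H$. Finally, $J<J_*$ implies $(2J+1)H-1/2<H$. The assertion follows with $c=\varkappa T^\alpha/(2\alpha)$.
\end{proof}

For $J=1$, Theorem~\ref{thm:main} and Proposition~\ref{prop:number} describe the explicit correction \eqref{eq:rho1} for smooth $\sigma$. It attains the optimal rate when $H\ge1/4$. It converges at the sharp worst-case rate $h^{3H-1/2}$ when $1/6<H<1/4$. It can fail to converge to the It\^o solution when $H\le1/6$.

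\section{Conclusion}\label{sec:con}

The Wong--Zakai theorem of \citet{LJP} extends, after renormalization, to singular kernels of every index $H>0$. With $\lceil1/(4H)\rceil$ autonomous counterterms, the piecewise linear approximation converges at the rate $h^H\sqrt{\log(1/h)}$. For the fractional kernel, this rate and its leading constant are the best possible for the given Brownian values, and fewer counterterms do not suffice in general.

We do not claim that the smoothness assumption on $\sigma$ in \eqref{eq:A2} is minimal. Its reduction, and the treatment of nonuniform meshes, are left for future work.

\begin{thebibliography}{99}

\bibitem[Adler and Taylor(2007)]{AT}
R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

\bibitem[Bayer et~al.(2020)]{BFGMS}
C.~Bayer, P.~K. Friz, P.~Gassiat, J.~Martin, and B.~Stemper. A regularity structure for rough volatility. \emph{Math. Finance}, 30:782--832, 2020. arXiv:1710.07481.

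\bibitem[Bellingeri et~al.(2020)]{BFG}
C.~Bellingeri, P.~K. Friz, and M.~Gerencs\'er. Singular paths spaces and applications. arXiv:2003.03352, 2020.

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chandra and Hairer(2016)]{CH}
A.~Chandra and M.~Hairer. An analytic BPHZ theorem for regularity structures. arXiv:1612.08138, 2016.

\bibitem[Duch(2021)]{Duch}
P.~Duch. Flow equation approach to singular stochastic PDEs. arXiv:2109.11380, 2021.

\bibitem[Hairer and Pardoux(2015)]{HP}
M.~Hairer and \'E.~Pardoux. A Wong--Zakai theorem for stochastic PDEs. \emph{J. Math. Soc. Japan}, 67:1551--1604, 2015.

\bibitem[Kupiainen(2016)]{Kup}
A.~Kupiainen. Renormalization group and stochastic PDEs. \emph{Ann. Henri Poincar\'e}, 17:497--535, 2016.

\bibitem[L\^e(2020)]{Le}
K.~L\^e. A stochastic sewing lemma and applications. \emph{Electron. J. Probab.}, 25, paper 38, 2020.

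\bibitem[Lee et~al.(2026)]{LJP}
W.~Lee, J.~Jang, and H.~Park. Wong--Zakai convergence and FNO learning for stochastic Volterra equations. arXiv:2610.18939, 2026.

\bibitem[M\"uller-Gronbach(2002)]{MG}
T.~M\"uller-Gronbach. The optimal uniform approximation of systems of stochastic differential equations. \emph{Ann. Appl. Probab.}, 12:664--690, 2002.

\bibitem[Peligrad et~al.(2007)]{PUW}
M.~Peligrad, S.~Utev, and W.~B. Wu. A maximal $L_p$-inequality for stationary sequences and its applications. \emph{Proc. Amer. Math. Soc.}, 135:541--550, 2007.

\bibitem[Tudor(2009)]{Tudor}
C.~Tudor. Wong--Zakai type approximations for stochastic differential equations driven by a fractional Brownian motion. \emph{Z. Anal. Anwend.}, 28:165--182, 2009.

\bibitem[Viens and Zhang(2019)]{VZ}
F.~Viens and J.~Zhang. A martingale approach for fractional Brownian motions and related path dependent PDEs. \emph{Ann. Appl. Probab.}, 29:3489--3540, 2019.

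\bibitem[Wong and Zakai(1965)]{WZ}
E.~Wong and M.~Zakai. On the convergence of ordinary integrals to stochastic integrals. \emph{Ann. Math. Statist.}, 36:1560--1564, 1965.

\bibitem[Xu and Zhang(2024)]{XZ}
Xu and Zhang. Wong--Zakai approximations for stochastic Volterra equations. 2024. As cited in arXiv:2610.18939.

\end{thebibliography}
\end{document}
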